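# Worst-case variances of Chatterjee's and Azadkia–Chatterjee's rank correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Han proved central limit theorems for Chatterjee's rank correlation and its multivariate version, and bounded their asymptotic variances. We study how far these bounds can be improved, for fixed continuous laws without distance ties. (a) For the Azadkia–Chatterjee coefficient $\xi_n$ in $\mathbb R^d$, the supremum of $\limsup n\operatorname{Var}[\xi_n]$ over laws with population value $\xi$ is $(1-\xi)\tau_d$ up to absolute constants, where $\tau_d$ is the kissing number. (b) Contrary to a statement of Lin and Han, $n\operatorname{Var}[\xi_n]$ need not converge. Under independence it has no limit for the Cantor distribution, or for a Baire-generic covariate law on the cube in any dimension. (c) For Chatterjee's coefficient, the bound 36 can be lowered to $243/128$, but not to $1.1$. It can also be replaced by $6(1-\xi)$, and the constant 6 is optimal.

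## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from the law of $(X,Y)\in\mathbb R^d\times\mathbb R$. Call the law of $X$ *regular* if its distribution function is continuous and
$$\mathrm P(\|X_1-X_2\|=\|X_1-X_3\|)=0 .$$
The second condition makes nearest neighbors unique. It is automatic for continuous laws on $\mathbb R$ and for laws with a density. We always assume that the law of $(X,Y)$ is fixed, that the law of $X$ is regular, and that $Y$ has a continuous distribution function $F_Y$.

The dependence measure of Dette, Siburg and Stoimenov (2013) is
$$\xi=6\int \operatorname{Var}\{\mathrm P(Y\ge y\mid X)\}\,\mathrm dF_Y(y).$$
Write $R_i$ for the rank of $Y_i$ and $N(i)$ for the index of the nearest neighbor (NN) of $X_i$. For $d=1$, write $\overline N(i)$ for the index of the next point to the right of $X_i$, with $\overline N(i)=i$ at the maximum. The estimators of Azadkia and Chatterjee (2021) and of Chatterjee (2021) are, respectively,
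$$\xi_n=\frac{6}{n^2-1}\sum_{i=1}^n R_i\wedge R_{N(i)}-\frac{2n+1}{n-1},\qquad 
\overline\xi_n=1-\frac{3}{n^2-1}\sum_{i=1}^n|R_{\overline N(i)}-R_i| .$$

Lin and Han (2022) showed that both statistics, standardized by their own means and variances, are asymptotically normal unless $Y$ is a function of $X$. A distinctive feature of their theory is that $X$ may be singular. Their Proposition 1.2 includes three assertions about the variances:

- the limits of $n\operatorname{Var}[\xi_n]$ and $n\operatorname{Var}[\overline\xi_n]$ exist;
- the first limit is finite, and is at most $36-9\mathfrak q_d+9\mathfrak o_d$ if $X$ has a density;
- the second limit is at most 36.

Here $\mathfrak q_d\in(1/2,2/3]$ and $\mathfrak o_d\in(0,2)$ are constants of the NN graph (Han and Huang, 2024, Lemma 1.1). Both explicit bounds are therefore dimension-free, as is the known null variance on smooth manifolds.

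Our first theorem shows that the general case is different, and determines its order. Let $\tau_d$ be the kissing number, the largest number of unit vectors in $\mathbb R^d$ with pairwise distances at least one. It satisfies $2^{(0.207+o(1))d}\le\tau_d\le 2^{(0.402+o(1))d}$ (Wyner, 1965; Kabatiansky and Levenshtein, 1978).

**Theorem 1.1 (Worst-case variance).** For $d\ge1$ and $s\in[0,1]$, let $\Sigma_d(s)$ be the supremum of $\limsup_{n\to\infty} n\operatorname{Var}[\xi_n]$ over all laws as above with $\xi=s$. Then
$$\frac{1-s}{42}\,\tau_d\ \le\ \Sigma_d(s)\ \le\ \min\{2,\,6(1-s)\}\,\tau_d .$$

The upper limit is needed here. Write $v_n(\mu)$ for $n\operatorname{Var}[\xi_n]$ when $X\sim\mu$ is independent of $Y$. Let $\mathcal M_d$ be the space of regular laws on $[0,1]^d$ with the weak topology.

**Theorem 1.2 (Nonexistence of the asymptotic variance).**

(i) If $\mu$ is the middle-thirds Cantor distribution, then $v_n(\mu)=\Phi(\log_2 n)+o(1)$, where
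$$\Phi(u)=\frac25+\frac25\sum_{\ell\in\mathbb Z}\varphi(2^{u-\ell}),\qquad \varphi(x)=\frac{xe^{-x}}2+\frac{x^2e^{-x}}{e^x-1}.$$
The function $\Phi$ is continuous, 1-periodic and not constant. Its mean is $\frac25+\frac{\pi^2-3}{15\log 2}<1.07$.

(ii) For $d\ge1$, let $\Lambda_d$ be the set of all subsequential limits of all sequences $v_n(\nu)$ with $\nu\in\mathcal M_d$. Then $\Lambda_d$ is a nondegenerate compact interval, with $\min\Lambda_d<1.07$ and $\max\Lambda_d\ge\tau_d/42$. For every $\mu$ in a dense $G_\delta$ subset of $\mathcal M_d$, every point of $\Lambda_d$ is a subsequential limit of $v_n(\mu)$.

For Chatterjee's coefficient the limit $\overline\sigma^2=\lim n\operatorname{Var}[\overline\xi_n]$ does exist. Put
$$B(\xi)=18\max\Big\{x^{3/2}-x^2:\ x\in\Big\{\frac{2(1-\xi)}3,\ \frac{1+2\xi}3\Big\}\Big\}.$$

**Theorem 1.3 (The constant 36).** Let $d=1$.

(i) Every continuous law satisfies $\overline\sigma^2\le B(\xi)\le\min\{243/128,\ 6(1-\xi)\}$.

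(ii) Some continuous law has $\overline\sigma^2=55683/50176>1.1$. The supremum of $\overline\sigma^2/(1-\xi)$ over continuous laws with $\xi<1$ equals 6.

Two propositions locate the source of the growth in Theorem 1.1. Exponential growth persists when the variance converges and the support has small dimension. It disappears when $X$ has a density.

**Proposition 1.1 (Large limits).** For every $d\ge1$ and $\delta>0$ there is a regular law $\mu$ on $\mathbb R^d$, with compact support of Hausdorff dimension less than $\delta$, such that $\lim v_n(\mu)$ exists and is at least $\tau_d/(21\log\tau_d)$.

**Proposition 1.2 (Densities).** If $X$ has a Lebesgue density, then in every dimension
$$\limsup_{n\to\infty} n\operatorname{Var}[\xi_n]\le\frac{243}{128}+\frac{16}{9}\mathfrak o_d<5.5 .$$

**Remark 1.1.** Theorem 1.2 contradicts the assertion on $\xi_n$ in Lin and Han (2022, Proposition 1.2(i)). The argument there applies dominated convergence to NN counts that are bounded but need not converge. Their central limit theorem and variance estimator do not need this assertion. In fact, their central limit theorem and Theorem 1.2 together show that $\sqrt n\,\xi_n$ can fail to converge in distribution, even under independence. Their self-normalized formulation therefore cannot be improved to one with a fixed variance.

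**Remark 1.2.** Since $\tau_{24}=196560$, Proposition 1.1 gives a limiting null variance above 750 in $\mathbb R^{24}$. Consider the one-sided independence test calibrated by the variance (1.1) below, for any choice of $m$. Under the laws of Proposition 1.1, its asymptotic size tends to $1/2$ as $d\to\infty$.

**Remark 1.3.** We do not determine the exact supremum of $\overline\sigma^2$, which lies between 1.1 and 1.9. We also do not know whether the logarithm in Proposition 1.1 can be removed.

### 1.1 Related literature

The following results are the closest to ours.

(1) Under independence, $\overline\sigma^2=2/5$ (Chatterjee, 2021). Deb, Ghosal and Sen (2020) gave a graph-dependent null normalization for $\xi_n$. Shi, Drton and Han (2024) obtained the limiting null variance
$$\tfrac25+\tfrac25\mathfrak q_m+\tfrac45\mathfrak o_m \tag{1.1}$$
with $m=d$ when $X$ has a density. Han and Huang (2024) proved (1.1) for densities on smooth $m$-dimensional manifolds. Lemma 2.3(iii) below is their variance calculation, stopped before passing to the limit.

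(2) Under dependence, Kroll (2024) extended the asymptotic normality of $\overline\xi_n$ to discontinuous laws. Gao, Han and Li (2026) extended the formula of Shi, Drton and Han to dependent pairs. Dette and Han (2026) review the explicit variance formulas for both coefficients and compare them with the efficiency bound. We know of no earlier improvement of the constant 36, and of no earlier lower bound for fixed laws on $\mathbb R^d$ that is unbounded in $d$.

(3) The kissing number is a classical deterministic bound on NN in-degrees; see Bahadır and Ceyhan (2016). Black and So (2026) use a kissing configuration together with its center to prove a query lower bound. Points of large in-degree, called hubs, are familiar in high-dimensional samples (Radovanović, Nanopoulos and Ivanović, 2010). Here we need hubs of nearly maximal degree that attract a fixed fraction of the sample, for a single law and arbitrarily large $n$.

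(4) The alternative between periodic fluctuation and convergence, and its treatment by Mellin transforms and renewal theory, are borrowed from the analysis of digital trees (Flajolet, Gourdon and Dumas, 1995; Janson, 2012). Lalley (1990) used renewal theory for the travelling salesman problem on self-similar sets.

### 1.2 Proof sketch

The upper bounds begin with the variance expansion of Lin and Han. Draw two conditionally independent copies of $F_Y(Y)$ given $X$, and consider the interval between them. We observe that the symmetrized summand of their Hájek representation is an affine function of the probability that this interval meets an independent copy. Its variance is thus a multiple of the degree variance of a random interval graph, whose edge density is $2(1-\xi)/3$. A theorem of Ahlswede and Katona (1978) then gives $B(\xi)$. For $\xi_n$ one more term remains, which counts pairs of points with the same NN.

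To make that term large, we place about $\tau_d/2$ sites around a central site so that each is closer to the center than to the others. We repeat this pattern inside every site, at all scales. For suitable $n$, the sites of one generation each receive a number of sample points of order one. A fixed fraction of the central sites then hold a hub with in-degree of order $\tau_d$. Equal site probabilities make this effect recur along a geometric sequence of sample sizes. Probabilities with incommensurable logarithms average it out, at the cost of a factor $\log\tau_d$.

## 2 Proof of the main results

**Notation.** Let $U=F_Y(Y)$, and let $U,U',U''$ be conditionally i.i.d. given $X$. For $t\in[0,1]$ put
$$G_X(t)=\mathrm P(U\ge t\mid X),\qquad h(t)=\mathrm E[G_X(t)^2],\qquad \kappa(t)=\mathrm E[G_X(t)(1-G_X(t))].$$
Then $\kappa(t)=1-t-h(t)$ and $\xi=6\int_0^1h-2$, so
$$\int_0^1\kappa(t)\,\mathrm dt=\tfrac12\mathrm E|U-U'|=\frac{1-\xi}6. \tag{2.1}$$
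Define
$$c(X)=\operatorname{Cov}[U\wedge U',U\wedge U''\mid X],\qquad r(X)=\operatorname{Var}[U\wedge U'\mid X]-2c(X),$$
$$\Psi=\mathrm E\big[|U-U'|\,\big|\,X,U\big]-\tfrac12\mathrm E\big[|U-U'|\,\big|\,X\big]+\kappa(U).$$
Given $X$, the quantities $c(X)$ and $r(X)$ are the variances of the first- and second-order Hoeffding components of $U\wedge U'$. Both are therefore nonnegative. If the conditional law of $U$ is uniform, then $c=1/45$ and $r=1/18-2/45=1/90$. Finally, let
$$I_n=\mathbf 1\{N(N(1))=1\},\qquad A_n=|\{j\ne1:N(j)=N(1)\}|.$$

The lemmas of this section are proved in the Appendix. The first is a rearrangement of the expansion of Lin and Han.

**Lemma 2.1.** As $n\to\infty$,
$$\frac{n\operatorname{Var}[\xi_n]}{36}=\operatorname{Var}[\Psi]+\mathrm E[r(X_1)(1+I_n)]+\mathrm E[c(X_1)A_n]+o(1).$$
If $d=1$, then $\overline\sigma^2/36=\operatorname{Var}[\Psi]+\mathrm E[r(X)]$.

**Lemma 2.2.** In every dimension,
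$$36\{\operatorname{Var}[\Psi]+2\mathrm E[r(X)]\}\le B(\xi)\le\min\Big\{\frac{243}{128},\,6(1-\xi)\Big\},$$
$$36\,\mathrm E[c(X)]\le\min\Big\{\frac{16}9,\,6(1-\xi)\Big\}.$$

For a finite set $\mathcal X$ without distance ties, define
$$Q(\mathcal X)=|\{i:N(N(i))=i\}|,\qquad T(\mathcal X)=|\{(i,j):i\neq j,\ N(i)=N(j)\}|,$$
with $Q=T=0$ if $|\mathcal X|\le1$. For a regular law $\mu$, let $\mathcal X_n$ be a sample of size $n$, and let $\mathcal P_\lambda$ be a Poisson process with intensity measure $\lambda\mu$. Put
$$q_\mu(\lambda)=\mathrm E[Q(\mathcal P_\lambda)]/\lambda,\qquad t_\mu(\lambda)=\mathrm E[T(\mathcal P_\lambda)]/\lambda .$$
These functions are unchanged by translating or rescaling $\mu$.

**Lemma 2.3.** Let $\mu$ be regular.

(i) Every in-degree of the NN graph is at most $\tau_d$. In particular, $A_n\le\tau_d-1$.

(ii) If $K$ is a random sample size, independent of the sample points, with $\mathrm E|K-\lambda|=O(\sqrt\lambda)$, then $\mathrm E[Q(\mathcal X_K)]=\lambda q_\mu(\lambda)+O(\sqrt\lambda)$. In particular, $q_\mu(\lambda+O(1))=q_\mu(\lambda)+o(1)$ as $\lambda\to\infty$. The same holds for $T$ and $t_\mu$.

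(iii) $v_n(\mu)=\frac25+\frac25q_\mu(n)+\frac45t_\mu(n)+o(1)$.

**Lemma 2.4.** Let $\nu_1,\dots,\nu_m$ be regular and compactly supported. Let $\mu$ be the mixture, with weights $\theta_j>0$, of their translates by $z_1,\dots,z_m$. Then $\mu$ is regular for Lebesgue-almost every $(z_1,\dots,z_m)$.

Suppose also that the translated supports are *separated*, meaning that their mutual distances exceed all their diameters. Outside an event of exponentially small probability, the NN graph of $\mathcal X_n$ is then the disjoint union of the NN graphs of the $m$ clusters. Moreover,
$$q_\mu(n)=\sum_j\theta_jq_{\nu_j}(\theta_jn)+o(1),\qquad t_\mu(n)=\sum_j\theta_jt_{\nu_j}(\theta_jn)+o(1).$$

### Proof of Theorem 1.1

**Step I. The upper bound.** Lemmas 2.1 and 2.2, with $I_n\le1$, give
$$n\operatorname{Var}[\xi_n]\le B(\xi)+36\,\mathrm E[c(X_1)A_n]+o(1). \tag{2.2}$$
Both $B(\xi)$ and $36\,\mathrm E[c(X)]$ are at most $\min\{2,6(1-\xi)\}$. Since $A_n\le\tau_d-1$, the upper bound follows.

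**Step II. A self-similar law with hubs.** Take a kissing configuration of $\tau_d$ unit vectors, and a unit vector $b$ orthogonal to none of them. After possibly replacing $b$ by $-b$, we can select $M=\lceil\tau_d/2\rceil$ of them, say $a_1,\dots,a_M$, with $\langle a_i,b\rangle>0$. If $a_0$ is a small positive multiple of $b$, then $0<\|a_i-a_0\|<1$ for $i\ge1$. Hence
$$\|a_i-a_0\|<\|a_i-a_j\|\qquad(i\ne j,\ \ i,j\ge1). \tag{2.3}$$
Perturb the points, preserving (2.3), so that any two of $a_0,\dots,a_M$ differ in every coordinate.

Fix $p_0,p>0$ with $p_0+Mp=1$, and put $p_1=\dots=p_M=p$. Let $J_0,J_1,\dots$ be i.i.d. with $\mathrm P(J_k=i)=p_i$. Let $\mu$ be the law of
$$\sum_{k\ge0}\varepsilon^ka_{J_k}. \tag{2.4}$$
For a finite word $w$ in $\{0,\dots,M\}$, let the cell $C_w$ consist of the values of (2.4) whose digits begin with $w$. As $\varepsilon\to0$, the cell $C_i$ shrinks to $a_i$. So for small $\varepsilon$ the following hold for the empty word, and by scaling for every word $w$:

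(a) two points in the same child $C_{wi}$ of $C_w$ are closer than any two points in different children;

(b) if $x\in C_{wi}$, $y\in C_{w0}$ and $z\in C_{wj}$, with $i\ne j$ and $i,j\ge1$, then $\|x-y\|<\|x-z\|$.

The mass $p_w=\mu(C_w)$ is the product of the probabilities of the digits of $w$. Applying (a) to the ancestors of a cell gives:

(c) the NN of a sample point lies in the smallest cell that contains this point and some other sample point.

**Lemma 2.5.** For small $\varepsilon$, the law $\mu$ is regular.

Suppose that $i\neq j$ are nonzero, and that each of $C_{wi}$, $C_{wj}$ and $C_{w0}$ contains exactly one point of $\mathcal P_\lambda$. By (b) and (c), the first two points both have the third as their NN. Distinct triples $(w,i,j)$ give distinct ordered pairs of points. Taking expectations,
$$t_\mu(\lambda)\ge\sum_wp_w\,\psi(\lambda p_w),\qquad \psi(x)=M(M-1)\,p^2p_0\,x^2e^{-(2p+p_0)x}. \tag{2.5}$$

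Now take $p_0=p=1/(M+1)$ and $\lambda_k=\frac23(M+1)^{k+1}$. The words of length $k$ alone give
$$t_\mu(\lambda_k)\ge\frac4{9e^2}\,\frac{M(M-1)}{M+1}\ge\frac{4(M-2)}{9e^2}.$$
Since $1/21<16/(45e^2)<1/5$, we obtain
$$\frac25+\frac45t_\mu(\lambda_k)\ge\frac{16M}{45e^2}\ge\frac{\tau_d}{42}\qquad\text{for all }k. \tag{2.6}$$
By Lemma 2.3(ii) and (iii), $\limsup v_n(\mu)\ge\tau_d/42$. This settles $s=0$.

**Step III. Prescribing $\xi$.** The case $s=1$ is trivial, so let $0<s<1$ and $\theta=1-s$. Let $Y$ be uniform on $[0,1]$, and toss an independent coin. With probability $\theta$, draw $X\sim\mu$ independently of $Y$. Otherwise put $X=z+(Y,\dots,Y)$. By Lemma 2.4, we can choose $z$ so that the two clusters are separated and the law of $X$ is regular.

Here $\kappa(t)=\theta t(1-t)$, so $\xi=s$ by (2.1). The pair $(r,c)$ equals $(1/90,1/45)$ on the first cluster and $(0,0)$ on the second. Lemmas 2.3(ii) and 2.4 give
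$$\mathrm E[c(X_1)A_n]=\frac{\theta\, t_\mu(\theta n)}{45}+o(1).$$
Lemma 2.1 therefore yields
$$n\operatorname{Var}[\xi_n]\ge\theta\Big\{\frac25+\frac45t_\mu(\theta n)\Big\}+o(1).$$
Take $n=\lceil\lambda_k/\theta\rceil$ and apply (2.6). ∎

### Proof of Theorem 1.2

**Step I. The two counts for the Cantor law.** The cells of level $k$ are now the $2^k$ intervals of the usual construction, each of mass $2^{-k}$. The gap between two sibling cells equals their length, so property (c) holds almost surely.

Two points are mutual NNs exactly when they are the only occupants of the two children of some cell, one in each child. Therefore
$$q_\mu(\lambda)=\frac2\lambda\sum_{k\ge0}2^k(\lambda2^{-k-1})^2e^{-\lambda2^{-k}}=\frac12\sum_{k\ge0}\lambda2^{-k}e^{-\lambda2^{-k}}. \tag{2.7}$$

The count $T$ is twice the number of triples $x<y<z$ in which $y$ is the NN of both $x$ and $z$. Let $C$ be the smallest cell containing $x$ and $y$, and $C'$ the smallest cell containing $y$ and $z$. The point $y$ lies in the right child of $C$ and in the left child of $C'$. Thus one of the two cells strictly contains the other. The two cases contribute equally by reflection, so suppose that $C'$ is contained in the right child of $C$.

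By (c), the pair $(C,C')$ produces a triple exactly when:

- the left child of $C$ and the two children of $C'$ each contain exactly one point; and
- the part of the right child of $C$ lying to the left of $C'$ contains no point.

Let $C$ have level $k$, and let $C'$ have level $\ell=k+1+j$ with $j\ge0$. Suppose $C'$ is the $i$th cell of its level, from the left, within the right child of $C$, so that $1\le i\le2^j$. The event above has probability
$$\lambda2^{-k-1}\,(\lambda2^{-\ell-1})^2\exp\{-\lambda2^{-\ell}(2^j+i)\}.$$
There are $2^k$ choices of $C$. For fixed $\ell$, the integer $m=2^j+i$ runs once through $2,\dots,2^\ell$ as $j$ and $i$ vary. Including the factor 4 for order and reflection,
$$t_\mu(\lambda)=\frac12\sum_{\ell\ge1}(\lambda2^{-\ell})^2\sum_{m=2}^{2^\ell}e^{-m\lambda2^{-\ell}}. \tag{2.8}$$

For $x=\lambda2^{-\ell}$ we have $x^2\sum_{m>2^\ell}e^{-mx}=x^2e^{-\lambda}/(e^x-1)\le xe^{-\lambda}$. Extending the inner sums in (2.8) to infinity thus costs $O(\lambda e^{-\lambda})$. Extending the outer sums in (2.7) and (2.8) to $\mathbb Z$ then costs $o(1)$. Hence
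$$q_\mu(\lambda)+2t_\mu(\lambda)=\sum_{\ell\in\mathbb Z}\varphi(\lambda2^{-\ell})+o(1),$$
and Lemma 2.3(iii) gives the asserted expansion.

**Step II. $\Phi$ is not constant.** The function $\varphi$ is $O(x)$ at zero and decays exponentially at infinity. So the series for $\Phi$ converges locally uniformly, and $\Phi$ is continuous and 1-periodic. With $\omega_k=2\pi k/\log2$,
$$\int_0^1\Big(\Phi(u)-\frac25\Big)e^{2\pi\mathrm iku}\,\mathrm du=\frac2{5\log2}\int_0^\infty\varphi(x)x^{\mathrm i\omega_k-1}\,\mathrm dx
=\frac{\Gamma(1+\mathrm i\omega_k)}{5\log2}\Big[1+2(1+\mathrm i\omega_k)\{\zeta(2+\mathrm i\omega_k)-1\}\Big].$$
The case $k=0$ gives the mean.

Suppose $\Phi$ were constant. Since $\Gamma$ has no zeros, the bracket would vanish for every $k\ge1$, which forces $\zeta(2+\mathrm i\omega_k)\to1$. But dominated convergence gives
$$\frac1K\sum_{k=1}^K\{\zeta(2+\mathrm i\omega_k)-1\}=\sum_{m\ge2}\frac1{m^2}\cdot\frac1K\sum_{k=1}^Ke^{-2\pi\mathrm ik\log_2m}\ \longrightarrow\ \sum_{j\ge1}4^{-j}=\frac13 .$$
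This contradiction proves (i). The fractional parts of $\log_2n$ accumulate at every point of $[0,1]$, so the subsequential limits of $v_n(\mu)$ fill the range of $\Phi$.

**Step III. Generic laws.** A law $\mu$ on the cube is regular exactly when $\mu^{\otimes3}$ gives no mass to the closed set
$$\{\|x_1-x_2\|=\|x_1-x_3\|\}\cup\{x_1\text{ and }x_2\text{ share a coordinate}\}.$$
The mass of a closed set is upper semicontinuous in $\mu$. Hence $\mathcal M_d$ is a $G_\delta$ subset of a compact metrizable space, and Baire's theorem applies to it.

Under independence, $\mathrm E[\xi_n\mid X_1,\dots,X_n]$ is constant. So $v_n(\mu)$ is the $\mu^{\otimes n}$-integral of a bounded function of the NN graph. The graph is locally constant away from distance ties, so $v_n$ is continuous on $\mathcal M_d$.

Fix $a\in\Lambda_d$, a subsequential limit of $v_n(\nu)$ for some $\nu\in\mathcal M_d$. We claim that the laws having $a$ as a subsequential limit are dense in $\mathcal M_d$. Any law on the cube can be approximated by a uniform law on finitely many distinct interior points $z_1,\dots,z_m$. Replace each atom by a small rescaled copy of $\nu$, and perturb the positions slightly. By Lemma 2.4, this gives an approximating law $\mu\in\mathcal M_d$ with separated clusters. Lemmas 2.3(iii) and 2.4 give $v_{mn}(\mu)=v_n(\nu)+o(1)$, which proves the claim.

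For each $a\in\Lambda_d$ and $j\ge2$, the set
$$\{\mu\in\mathcal M_d:\ |v_n(\mu)-a|<1/j\text{ for some }n\ge j\}$$
is therefore open and dense. Intersect these sets over $j$ and over $a$ in a countable dense subset of $\Lambda_d$. For $\mu$ in the resulting dense $G_\delta$ set, the subsequential limits of $v_n(\mu)$ form a closed subset of $\mathbb R$ that is contained in $\Lambda_d$ and dense in it. This set equals $\Lambda_d$.

By Lemma 2.3, $v_n(\mu)$ is bounded and $v_{n+1}(\mu)-v_n(\mu)\to0$. So $\Lambda_d$ is a compact interval. It contains the range of $\Phi$, as one sees by placing the Cantor law on the diagonal of the cube. It contains a number at least $\tau_d/42$, by (2.6) and rescaling. ∎

### Proof of Theorem 1.3

Part (i) follows from Lemmas 2.1 and 2.2, because $r\ge0$.

For (ii), fix $p,\gamma\in(0,1)$ and put $\beta=p(1-p)$. Let $V$ be uniform on $(0,1)$. Independently, let $J$ take the values $0,1,2$ with probabilities $\gamma/2,\gamma/2,1-\gamma$. Set $X=J+V$, and define the law of $Y$ given $X$ as follows.

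- If $J=0$, then $Y=\gamma pV/2$ with probability $p$, and $Y=1-\gamma\{p+(1-p)V\}/2$ otherwise.
- If $J=1$, use the reflection of this law under $y\mapsto1-y$.
- If $J=2$, then $Y=\gamma/2+(1-\gamma)V$.

The ranges of the five branches tile $[0,1]$, and each branch has probability equal to the length of its range. Thus $Y=U$ is uniform, and the joint distribution function is continuous. For $J\ne2$, the two atoms are at distance
$$L=1-\gamma(p+V)/2 .$$

The value $\kappa(t)$ is $\beta$ times the probability that $J\neq2$ and $t$ lies between the two atoms. This gives the following table.

| Position of $U$ | $\kappa(U)$ | $\Psi-\kappa(U)$ |
|---|---|---|
| $J\ne2$, atom of mass $p$ | $\gamma\beta V/2$ | $(1-p)^2L$ |
| $J\ne2$, atom of mass $1-p$ | $\gamma\beta(1+V)/2$ | $p^2L$ |
| $J=2$ | $\gamma\beta$ | $0$ |

Consequently,
$$\mathrm E[(\Psi-\kappa(U))^2]=\gamma\beta(1-3\beta)\,\mathrm E[L^2],\qquad 2\,\mathrm E[(\Psi-\kappa(U))\kappa(U)]=\gamma^2\beta^2\,\mathrm E[L(V+p)],$$
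$$\mathrm E[\kappa(U)^2]=\gamma^2\beta^2\Big\{\frac{\gamma(7-6p)}{12}+1-\gamma\Big\},\qquad \mathrm E[\Psi]=2\gamma\beta\,\mathrm E[L].$$

For $J\ne2$ and given $X$, the variable $U\wedge U'$ is a constant plus $L$ times a product of two independent Bernoulli variables of variance $\beta$. So $r(X)=\beta^2L^2\mathbf 1\{J\ne2\}$. Lemma 2.1 now gives
$$\frac{\overline\sigma^2}{36}=\gamma\beta(1-2\beta)\,\mathrm E[L^2]+\gamma^2\beta^2\Big\{\mathrm E[L(V+p)]+\frac{\gamma(7-6p)}{12}+1-\gamma-4(\mathrm E[L])^2\Big\}.$$
Also $1-\xi=6\gamma\beta\,\mathrm E[L]$, by (2.1).

As $p,\gamma\to0$, we have $L\to1$ uniformly, and hence $\overline\sigma^2/(1-\xi)\to6$.

For $p=1/7$ and $\gamma=7/8$, we have $\gamma\beta=3/28$ and $L=(15-7V)/16$. Then $\mathrm E[L]=23/32$, $\mathrm E[L^2]=409/768$ and $\mathrm E[L(V+p)]=143/336$. Therefore
$$\overline\sigma^2=36\Big\{\frac3{28}\cdot\frac{37}{49}\cdot\frac{409}{768}+\frac9{784}\Big(\frac{143}{336}+\frac{55}{96}-\frac{529}{256}\Big)\Big\}=\frac{55683}{50176}.\qquad∎$$

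## Appendix A. Proofs of the propositions and lemmas

### A.1 Proof of Proposition 1.1

We use the following form of the key renewal theorem (Feller, 1971, Chapter XI). Let $S_0=0,S_1,\dots$ be a random walk with positive non-arithmetic steps of finite mean $\eta$. If $g$ is continuous on $(0,\infty)$ and $|g(x)|\le C\min\{x,1/x\}$, then
$$\sum_{k\ge0}\mathrm E[g(\lambda e^{-S_k})]\longrightarrow\frac1\eta\int_0^\infty g(x)\,\frac{\mathrm dx}x\qquad(\lambda\to\infty). \tag{A.1}$$

Take the law (2.4) with $p=2/(2M+3)$ and $p_0=3/(2M+3)$. Its support has Hausdorff dimension at most $\log(M+1)/\log(1/\varepsilon)$, which is less than $\delta$ for small $\varepsilon$.

Let the steps of the walk be $-\log p_{J_k}$. An identity $p_0^a=p^b$ with positive integers $a,b$ would give $3^a(2M+3)^b=2^b(2M+3)^a$, which is impossible by parity. So the steps are non-arithmetic. Their mean $\eta$ is the entropy of $(p_i)$, and hence $\eta\le\log(M+1)$.

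Put $f=q_\mu+2t_\mu$ and $W=Q+2T$. By self-similarity,
$$\Delta(\lambda):=f(\lambda)-\sum_{i=0}^Mp_if(p_i\lambda)=\frac1\lambda\,\mathrm E\Big[W(\mathcal P_\lambda)-\sum_{i=0}^MW(\mathcal P_\lambda\cap C_i)\Big].$$
Since $0\le W(\mathcal X)\le2\tau_d|\mathcal X|$, the bracket is at most $2\tau_d|\mathcal P_\lambda|$ in absolute value. By (c), it vanishes unless $|\mathcal P_\lambda|\ge2$ and some $C_i$ contains exactly one point. Thus $\Delta(\lambda)=O(\lambda)$ at zero, and $\Delta$ decays exponentially at infinity by the Cauchy–Schwarz inequality. It is continuous because $f$ is.

As $f(\lambda)=O(\lambda)$ at zero, iteration gives
$$f(\lambda)=\sum_{k\ge0}\mathrm E[\Delta(\lambda e^{-S_k})].$$
This converges by (A.1), and so does $v_n(\mu)$ by Lemma 2.3(iii).

The sum in (2.5) equals $\sum_k\mathrm E[\psi(\lambda e^{-S_k})]$. A second use of (A.1) gives
$$\liminf_{\lambda\to\infty} t_\mu(\lambda)\ge\frac{M(M-1)p^2p_0}{\eta(2p+p_0)^2}=\frac{12M(M-1)}{49(2M+3)\eta}\ge\frac{6(M-5/2)}{49\log(M+1)}.$$
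Now $\frac{24}{245}\cdot\frac{5}{2\log2}<\frac25$ and $M+1\le\tau_d$. Therefore
$$\lim_{n\to\infty} v_n(\mu)\ge\frac25+\frac{24(M-5/2)}{245\log(M+1)}\ge\frac{24M}{245\log(M+1)}\ge\frac{\tau_d}{21\log\tau_d}.\qquad∎$$

### A.2 Proof of Proposition 1.2

For every law with a density, $\mathrm E[T(\mathcal X_n)]/n\to\mathfrak o_d<2$ (Shi, Drton and Han, 2024; Han and Huang, 2024, Lemmas 1.1 and 1.5).

Let $D$ be a box with $\mathrm P(X\in D)>0$. Call an index $i$ *crossing* if exactly one of $X_i$ and $X_{N(i)}$ lies in $D$. The expected number of crossing indices is $o(n)$, because $X_{N(1)}\to X_1$ almost surely and $\mathrm P(X\in\partial D)=0$.

Compare $T(\mathcal X_n\cap D)$ with the number of pairs $i\ne j$ such that $X_i\in D$ and $N(i)=N(j)$. A pair with no crossing index is counted by both or by neither. Each index belongs to at most $2\tau_d$ pairs in either count. Hence
$$\mathrm E[\mathbf 1_D(X_1)A_n]=\frac1n\mathrm E[T(\mathcal X_n\cap D)]+o(1)\longrightarrow\mathfrak o_d\,\mathrm P(X\in D),$$
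where the cited limit is applied to the law of $X$ given $X\in D$.

Linear combinations of indicators of boxes are dense in $L^1$ of the law of $X$, and $A_n$ is bounded. So $\mathrm E[c(X_1)A_n]\to\mathfrak o_d\,\mathrm E[c(X)]$. The result follows from (2.2) and Lemma 2.2. ∎

### A.3 Proof of Lemma 2.1

Put $b(X)=\operatorname{Var}[U\wedge U'\mid X]=r(X)+2c(X)$ and
$$\Gamma_0=\operatorname{Var}\{\mathrm E[U\wedge U'+h(U)\mid X]\}+4\,\mathrm E\operatorname{Cov}[h(U),U\wedge U'\mid X]+\mathrm E\operatorname{Var}[h(U)\mid X].$$
For every fixed continuous law, Lin and Han (2022) prove
$$\frac{n\operatorname{Var}[\xi_n]}{36}=\Gamma_0+\mathrm E\big[b(X_1)(1+I_n)+c(X_1)(2-2I_n+A_n)\big]+o(1), \tag{A.2}$$
and the same formula for $\overline\xi_n$ with $I_n$ and $A_n$ replaced by zero. This is the expansion in the proof of their Theorem 1.2, with two covariances rewritten in terms of $h$ as in the proof of their Proposition 1.2(ii). It does not use their Proposition 1.2(i).

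Define
$$Z=U\wedge U'+\tfrac12\{h(U)+h(U')\}=1-\tfrac12\{|U-U'|+\kappa(U)+\kappa(U')\}.$$
Expanding the conditional variance of $Z$ gives
$$\Gamma_0+2\mathrm E[b(X)]=\operatorname{Var}\{\mathrm E[Z\mid X]\}+2\,\mathrm E\operatorname{Var}[Z\mid X].$$

Let $Z_1=\mathrm E[Z\mid X,U]-\mathrm E[Z\mid X]$. Given $X$, the variables $Z$ and $U\wedge U'$ have the same second-order Hoeffding component. Thus $\operatorname{Var}[Z\mid X]=2\mathrm E[Z_1^2\mid X]+r(X)$. Also $\Psi=1-\mathrm E[Z\mid X]-2Z_1$, so
$$\operatorname{Var}[\Psi]+2\mathrm E[r(X)]=\operatorname{Var}\{\mathrm E[Z\mid X]\}+2\,\mathrm E\operatorname{Var}[Z\mid X]=\Gamma_0+2\mathrm E[b(X)]. \tag{A.3}$$
Since $b(1+I_n)+c(2-2I_n)=2b-r(1-I_n)$, substituting (A.3) in (A.2) proves both claims. ∎

### A.4 Proof of Lemma 2.2

Let $\mathcal I=[U\wedge U',U\vee U']$, let $\mathcal I^*$ be an independent copy, and put
$$H=\mathrm P(\mathcal I\cap\mathcal I^*\ne\emptyset\mid\mathcal I).$$
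Both endpoints of $\mathcal I^*$ have atomless laws. So $\mathcal I^*$ lies to the right of $t$ with probability $h(t)$. It lies to the left of $t$ with probability $\mathrm E[(1-G_X(t))^2]=2t-1+h(t)$. Therefore
$$H=1-\{2(U\wedge U')-1+h(U\wedge U')\}-h(U\vee U')=2-2Z .$$
By (2.1), $\rho:=\mathrm E[H]=2(1-\xi)/3$. By (A.3),
$$36\{\operatorname{Var}[\Psi]+2\mathrm E[r(X)]\}\le72\operatorname{Var}[Z]=18\operatorname{Var}[H].$$

Ahlswede and Katona (1978) proved that, for given numbers of vertices and edges, the sum of squared degrees is maximized by a quasi-clique or by the complement of one. In asymptotic form, graphs on $m\to\infty$ vertices with edge density tending to $\rho$ satisfy
$$\limsup_{m\to\infty} m^{-3}\sum_i\deg(i)^2\le\max\{\rho^{3/2},\ (1-\rho)^{3/2}+2\rho-1\}.$$

Apply this to the intersection graph of $m$ independent copies of $\mathcal I$. By the strong law for U-statistics, the edge density tends to $\rho$ and the left side equals $\mathrm E[H^2]$. Subtracting $\rho^2$ gives
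$$\operatorname{Var}[H]\le\max\{g(\rho),g(1-\rho)\},\qquad g(x)=x^{3/2}-x^2 .$$
That is, $18\operatorname{Var}[H]\le B(\xi)$.

The maximum of $g$ on $[0,1]$ is $g(9/16)=27/256$, so $B(\xi)\le243/128$. Moreover,
$$g(\rho)=\rho\sqrt\rho\,(1-\sqrt\rho)\le\frac\rho4,\qquad g(1-\rho)=\frac{\rho(1-\rho)^{3/2}}{1+\sqrt{1-\rho}}\le\frac\rho2 ,$$
so $B(\xi)\le9\rho=6(1-\xi)$.

It remains to bound $c$. We have $c(X)=\operatorname{Var}[\int_0^UG_X(t)\,\mathrm dt\mid X]$, and the integral is a 1-Lipschitz function of $U$. Hence, by (2.1),
$$\mathrm E[c(X)]\le\tfrac12\mathrm E[(U-U')^2]\le\frac{1-\xi}6 .$$
For $s<t$ we have $G_X(t)\le G_X(s)$, and $x^2(1-x)\le4/27$ on $[0,1]$. So
$$c(X)=2\iint_{s<t}G_X(s)\{1-G_X(s)\}G_X(t)^2\,\mathrm ds\,\mathrm dt\le\frac8{27}\int_0^1t\,G_X(t)\,\mathrm dt .$$
Since $\mathrm E[G_X(t)]=1-t$, this gives $\mathrm E[c(X)]\le4/81$. ∎

### A.5 Proof of Lemma 2.3

(i) If $x$ and $z$ both have NN $y$, then $xz$ is the longest side of the triangle $xyz$. The angle at $y$ is therefore at least $\pi/3$. So the unit vectors from $y$ towards its in-neighbors have pairwise distances at least one.

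(ii) Inserting a point adds one edge to the NN graph and redirects at most $\tau_d$ others. Each edge accounts for at most 2 units of $Q$ and $2\tau_d$ units of $T$. Thus $\mathrm E[Q(\mathcal X_n)]$ and $\mathrm E[T(\mathcal X_n)]$ are Lipschitz in $n$, with a constant depending only on $d$. Comparing $K$ with a Poisson variable of mean $\lambda$ proves the claim.

(iii) Under independence, the ranks form a uniform permutation that is independent of the graph. So the conditional mean of $\xi_n$ given the graph is constant.

For $k=0,1,2$, let $c_k$ be the covariance of the minimal ranks of two pairs of indices that have $k$ indices in common. Then $c_2/n^2\to1/18$ and $c_1/n^2\to1/45$. Since $\sum_{i<j}R_i\wedge R_j$ is constant,
$$c_2+2(n-2)c_1+\binom{n-2}2c_0=0 .$$
Hence $c_0/n\to-4/45$.

Put $e_i=\{i,N(i)\}$, and let $D_i$ be the in-degree of $i$. There are $n+Q$ ordered pairs $(i,j)$ with $e_i=e_j$. Also
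$$\sum_{i,j}|e_i\cap e_j|=\sum_i(1+D_i)^2=4n+T.$$
So $2n+T-2Q$ ordered pairs share exactly one index, and the remaining $n^2-O(n)$ pairs are disjoint. It follows that
$$v_n(\mu)=\frac{36}n\,\mathrm E\Big[\frac{n+Q}{18}+\frac{2n+T-2Q}{45}-\frac{4n}{45}\Big]+o(1)=\frac25+\frac{2\,\mathrm E[Q]}{5n}+\frac{4\,\mathrm E[T]}{5n}+o(1).$$
Now apply (ii) with $K=\lambda=n$. ∎

### A.6 Proof of Lemma 2.4

The coordinates of the mixture are atomless, so its distribution function is continuous. Ties among three points of the same cluster have probability zero.

Fix distinct points $x_1,x_2,x_3$ and cluster labels $j_1,j_2,j_3$ that are not all equal. Consider
$$\|z_{j_1}+x_1-z_{j_2}-x_2\|^2-\|z_{j_1}+x_1-z_{j_3}-x_3\|^2$$
as a polynomial in $(z_1,\dots,z_m)$. If $j_2=j_3$, its linear part is $2\langle z_{j_1}-z_{j_2},x_3-x_2\rangle$, which is nonzero. If $j_2\ne j_3$, its quadratic part is nonzero. In both cases its zero set is Lebesgue-null, and Fubini's theorem gives regularity for almost every $(z_1,\dots,z_m)$.

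For separated supports, the graph splits as soon as each cluster contains at least two points. This fails with exponentially small probability. The cluster sizes are binomial with means $\theta_jn$, so Lemma 2.3(ii) gives the two formulas. ∎

### A.7 Proof of Lemma 2.5

Any two of the $a_i$ differ in every coordinate. For small $\varepsilon$, each coordinate of (2.4) therefore determines the whole digit sequence. So every coordinate is atomless, and the distribution function is continuous.

To exclude ties, it suffices to show that every sphere $\mathcal S$ is $\mu$-null. Let $\mathcal A$ be the affine hull of the support, and suppose that $\mu(\mathcal S)>0$. As $\mu$ is atomless, $\mathcal S\cap\mathcal A$ is a sphere of positive radius in $\mathcal A$. By martingale convergence, there are words $w$ of lengths tending to infinity with
$$\mu(\mathcal S\cap C_w)/\mu(C_w)\to1.$$

The homothety that maps $C_w$ onto the support preserves $\mathcal A$. It maps $\mathcal S\cap\mathcal A$ to a sphere $\mathcal S_w$ in $\mathcal A$. The radii of these spheres tend to infinity, and $\mu(\mathcal S_w)\to1$.

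Along a subsequence, the parts of $\mathcal S_w$ in the compact support approach a fixed hyperplane of $\mathcal A$ uniformly. Every neighborhood of that hyperplane then has $\mu$-measure one, so the hyperplane contains the support. This contradicts the definition of $\mathcal A$. ∎
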